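\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{myprob}{Problem}[section]
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{myassump}{Assumption}[section]
\newtheorem{myremark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tC}{\widetilde{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\diag}{\operatorname{diag}}

\title{\bf Linear-Quadratic Mean Field Games with Multiplicative Common Noise: a Universality Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We study linear-quadratic mean field games with constant coefficients, positive definite weights and interaction through the costs only, in which one common Brownian motion multiplies the states. We prove that these games are universal when the dimension is unrestricted. First, for every polynomial ordinary differential equation we construct a game whose expected open-loop equilibrium control reproduces its solution exactly, in the time remaining to the horizon. The equilibrium is unique on horizons shorter than the blow-up time, and no square-integrable equilibrium exists on the other horizons. This holds for the mean field game and, with terminal weights depending on $N$, for the $N$-player game. Next, we show that the critical horizons of games with rational data are exactly the left computably enumerable elements of $(0,\infty]$. Existence of an equilibrium on $[0,1]$ is undecidable, and so is the Riccati hypothesis on which the direct and fixed-point methods rest. Moreover, every hyperbolic attractor governs the dependence of the equilibrium gain on the horizon for an open set of games. On one such set, the two methods agree on each fixed horizon but not uniformly in the horizon. Finally, we give a six-dimensional game whose expected control is a Painlev\'e transcendent.

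\section{Introduction}

{\it Mean field games} (MFGs), introduced by Lasry and Lions \cite{LL} and Huang et al.\ \cite{HMC}, are solved in two ways. The direct method solves the $N$-player game and lets $N\to\infty$. The fixed-point method freezes the average state and imposes consistency afterwards. In the {\it linear-quadratic} (LQ) case both lead to a nonsymmetric Riccati equation, which may blow up.

For additive noise this equation is well understood. Bensoussan et al.\ \cite{BSYY} related it to the consistency condition. Huang and Zhou \cite{HZ} proved that its solvability is equivalent to asymptotic solvability of the $N$-player feedback games. By Radon's lemma \cite{Reid}, its solution is a quotient of solutions of a linear {\it ordinary differential equation} (ODE), so solvability means that an explicit determinant has no zero. For constant rational coefficients and a rational horizon, that condition is decidable if Schanuel's conjecture holds (Chonev et al.\ \cite{COW}).

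Si and Shi \cite{SS} carried out the direct method for open-loop games in which the common noise multiplies states and controls, and found that it gives the same strategies as the fixed-point method. Their results assume that the nonsymmetric Riccati equation is solvable \cite[Assumption 3.4]{SS}. They examine this hypothesis in two cases \cite[Propositions 3.1 and 3.2]{SS}. In the first, the common noise coefficients are scalar and Radon's lemma applies. In the second, the couplings are scalar and the equation is symmetric. Other existence results use structural or smallness conditions (Li et al.\ \cite{LNWY}), monotonicity (Bayraktar and Horikawa \cite{BH}), or short horizons or additive common noise (Liu and Firoozi \cite{LF}). For linear {\it forward-backward stochastic differential equations} (FBSDEs), the necessary and sufficient conditions of Yong \cite{Yong} likewise cover a special class.

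This leaves two questions. Is there a general test for solvability, or a solution formula, when the common noise is multiplicative? If not, what can the equilibria look like? We answer both, already in a small subclass of the model of \cite{SS}. In Theorems \ref{thm:exact}--\ref{thm:compare} the dimension is large and the couplings are matrices.
\begin{itemize}
\item Every solution of a polynomial ODE is exactly a block of the expected equilibrium control of a game with constant coefficients, read backward from the horizon. That game has an equilibrium if and only if the horizon is shorter than the blow-up time (Theorem \ref{thm:exact}). The number of players may be any fixed $N\in\{2,3,\dots,\infty\}$.
\item We determine which numbers are critical horizons of games with rational data. No algorithm decides existence of an equilibrium on $[0,1]$, even for one fixed state equation. The same holds for the Riccati hypothesis of \cite{SS} and for solvability of linear FBSDEs with constant rational coefficients (Theorem \ref{thm:horizon}).
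\item Complicated behavior is robust. Every hyperbolic attractor occurs in the Riccati flow of an open set of games in our class, for the MFG and for all large $N$ (Theorem \ref{thm:robust}). On an open set of games, the gains given by the two methods are bounded and agree as $N\to\infty$ on each horizon, but not uniformly in the horizon (Theorem \ref{thm:compare}).
\end{itemize}

Universality theorems are known for competitive systems (Smale \cite{Smale}), nonlinear optimal growth (Boldrin and Montrucchio \cite{BM}) and the Euler equations (Tao \cite{Tao}, Torres de Lizaur \cite{TdL}). The last paper combines approximate embeddings with structural stability, as we do in Subsection 3.4. For feedback equilibria of discrete-time LQ games, Salizzoni et al.\ \cite{SHK} observed cycles and bounded nonconvergent Riccati orbits numerically. Gra\c{c}a et al.\ showed that maximal intervals of analytic ODEs can be noncomputable \cite{GZB}, and that their boundedness is undecidable for polynomial ODEs with computable data \cite{GBC}. Lemma \ref{lem:clock} sharpens these results, using a device of Richardson \cite{Rich}. Our main new ingredient is Lemma \ref{lem:embed}, which embeds any polynomial flow in a Riccati equation with a single noise term.

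Section 2 states the problems. Section 3 proves the four theorems. Section 4 gives explicit examples with a scalar control, and Section 5 concludes.

\section{Problem formulation}

Let $W_0,W_1,W_2,\dots$ be independent one-dimensional Brownian motions on a complete probability space. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|x\|_Q^2:=\langle Qx,x\rangle$, and $I$ for an identity matrix. The number of agents is $N\in\{2,3,\dots,\infty\}$, with $1/\infty:=0$. The {\it lifetime} of an initial value problem posed at time $0$ is the right endpoint of its maximal interval of existence.

On a horizon $[0,T]$, agent $i$ has the state $x_i\in\R^n$ and the control $u_i\in\R^k$, with
\begin{equation}\label{state}
dx_i=(Ax_i+Bu_i)\,dt+g\,dW_i+\tC x_i\,dW_0,\qquad x_i(0)=\xi_i,
\end{equation}
and minimizes
\begin{equation}\label{cost}
\mathcal J_i=\frac12\E\left[\int_0^T\Big(\|x_i-\Gamma_1\bar x\|_Q^2+|u_i|^2\Big)dt+\|x_i(T)-\Gamma_0\bar x(T)\|_G^2\right].
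\end{equation}

\begin{myassump}
The {\it data} $A,\tC,Q,G,\Gamma_0,\Gamma_1\in\R^{n\times n}$, $B\in\R^{n\times k}$, $g\in\R^n$ are constant, and $Q,G$ are symmetric positive definite. The $\xi_i$ are i.i.d., square-integrable and independent of the Brownian motions.
\end{myassump}

This assumption is in force throughout. For $N<\infty$, let $\mathcal F$ be the augmented filtration of $(W_0,(\xi_i,W_i)_{i\le N})$. Let $\mathcal F^0$ and $\mathcal F^i$ be those of $W_0$ and $(W_0,\xi_i,W_i)$. We denote by $L^2_{\mathcal F}$ the space of $\mathcal F$-progressive processes with $\E\int_0^T|u|^2dt<\infty$.

\begin{myprob}[$N<\infty$]
With $\bar x:=\frac1N\sum_jx_j$, find $u_1^*,\dots,u_N^*\in L^2_{\mathcal F}$ such that each $u_i^*$ minimizes $\mathcal J_i$ over $L^2_{\mathcal F}$ when the other control processes are held fixed.
\end{myprob}

\begin{myprob}[$N=\infty$]
Find $u_i^*\in L^2_{\mathcal F^i}$, with state $x_i^*$, which minimizes $\mathcal J_i$ over $L^2_{\mathcal F^i}$ when $\bar x(t):=\E[x_i^*(t)\mid\mathcal F^0_t]$ is held fixed.
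\end{myprob}

The direct method starts from the first problem and the fixed-point method from the second. A solution of either is called an {\it equilibrium}. For given data and $N$, the {\it critical horizon} is
$$
T^*:=\inf\{T>0:\ \text{for some initial law there is no equilibrium on }[0,T]\},\qquad\inf\emptyset:=\infty .
$$

\section{Main Result}

\subsection{Riccati equations and the critical horizon}

The arguments of this subsection are standard. We include them because we need to prove nonexistence as well as existence.

The cost $\mathcal J_i$ is convex in $u_i$, and $u_i$ affects only $x_i$. By the maximum principle \cite{YZ}, equilibria are therefore exactly the controls $u_i=-B^\top p_i$, where $(x_i,p_i,q_i,M_i)$ is a square-integrable solution of \eqref{state} and
\begin{equation}\label{adjoint}
\left\{\begin{aligned}
dp_i&=-\big[A^\top p_i+\tC^\top q_i+\hat Q_N(x_i-\Gamma_1\bar x)\big]dt+q_i\,dW_0+dM_i,\\
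p_i(T)&=\hat G_N\big(x_i(T)-\Gamma_0\bar x(T)\big).
\end{aligned}\right.
\end{equation}
Here $M_i$ is a stochastic integral against the individual noises, and we set
\begin{equation}\label{weights}
\begin{aligned}
\hat Q_N&:=(I-\Gamma_1/N)^\top Q,&\qquad \bar Q_N&:=\hat Q_N(I-\Gamma_1),\\
\hat G_N&:=(I-\Gamma_0/N)^\top G,& \bar G_N&:=\hat G_N(I-\Gamma_0).
\end{aligned}
\end{equation}
A bar on a process denotes the average over the agents if $N<\infty$, and the conditional expectation given $\mathcal F^0_t$ if $N=\infty$. Put $\hat x_i:=x_i-\bar x$, and similarly for $p_i,q_i$. Both $(\bar x,\bar p,\bar q)$ and $(\hat x_i,\hat p_i,\hat q_i)$ solve a system
\begin{equation}\label{generic}
\left\{\begin{aligned}
dx&=(Ax-BB^\top p)\,dt+\tC x\,dW_0+dM,\\
dp&=-(A^\top p+\tC^\top q+Q_\circ x)\,dt+q\,dW_0+dM',\qquad p(T)=G_\circ x(T),
\end{aligned}\right.
\end{equation}
where $M,M'$ are square-integrable integrals against the individual noises. The pair $(Q_\circ,G_\circ)$ is $(\bar Q_N,\bar G_N)$ in the first case and $(\hat Q_N,\hat G_N)$ in the second.

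For $X\in\R^{n\times n}$ define
$$
\cR(X):=XA+A^\top X+\tC^\top X\tC-XBB^\top X .
$$
We write the Riccati equations in the remaining time $\tau=T-t$:
\begin{align}
\Sigma_N'&=\cR(\Sigma_N)+\bar Q_N,\qquad\Sigma_N(0)=\bar G_N,\label{Sigma}\\
P_N'&=\cR(P_N)+\hat Q_N,\qquad P_N(0)=\hat G_N.\label{P}
\end{align}
For $N=\infty$, \eqref{Sigma} is the equation for $P+K$ in \cite[Section 3.2]{SS}, specialized to our model.

\begin{mylem}\label{lem:decouple}
Let $(x,p,q)$ be a square-integrable solution of \eqref{generic}. If $X'=\cR(X)+Q_\circ$, $X(0)=G_\circ$ has a solution on $[0,\tau]$ with $\tau\le T$, then $p(t)=X(T-t)x(t)$ for $t\in[T-\tau,T]$.
\end{mylem}

\begin{proof}
Put $\check p:=p-Xx$ and $\check q:=q-X\tC x$, with $X$ evaluated at $T-t$. It\^o's formula gives
$$
d\check p=-\big[(A^\top-XBB^\top)\check p+\tC^\top\check q\big]dt+\check q\,dW_0+dM'-X\,dM,\qquad\check p(T)=0 .
$$
This homogeneous linear backward equation has bounded coefficients, so $\check p=0$.
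\end{proof}

\begin{mypro}\label{pro:critical}
The critical horizon $T^*$ is the lifetime of $(\Sigma_N,P_N)$. For $T<T^*$ and every initial law the equilibrium is unique, and
\begin{equation}\label{feedback}
u_i^*(t)=-B^\top\big[P_N(T-t)\hat x_i(t)+\Sigma_N(T-t)\bar x(t)\big].
\end{equation}
\end{mypro}

\begin{proof}
Let $\tau^*$ be the lifetime, and first let $T<\tau^*$. By Lemma \ref{lem:decouple} every equilibrium satisfies \eqref{feedback}. With this feedback, the equations for $\bar x$ and $\hat x_i$ are linear and have unique solutions. It\^o's formula shows that $p_i:=P_N\hat x_i+\Sigma_N\bar x$ then solves \eqref{adjoint}. This proves existence and uniqueness.

Now let $T=\tau^*<\infty$, and suppose that every initial law admits an equilibrium. Lemma \ref{lem:decouple} applies for $t\in(0,T]$. Take the $n$ coordinate vectors in turn as deterministic initial states, and form the matrices $\mathbf X(t),\mathbf Y(t)$ with columns $\E\bar x(t),\E\bar p(t)$. They are continuous, $\mathbf X(0)=I$, and $\mathbf Y(t)=\Sigma_N(T-t)\mathbf X(t)$. Hence $\Sigma_N$ is bounded on $[0,\tau^*)$. Next take standard Gaussian $\xi_i$. Then
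$$
\E[\hat p_i(t)\xi_i^\top]=P_N(T-t)\,\E[\hat x_i(t)\xi_i^\top],\qquad\E[\hat x_i(0)\xi_i^\top]=(1-1/N)I,
$$
so $P_N$ is bounded too. This contradicts the definition of $\tau^*$.
\end{proof}

\begin{mylem}\label{lem:global}
If the symmetric parts of $\hat Q_N$ and $\hat G_N$ are positive semidefinite, then $P_N$ has infinite lifetime.
\end{mylem}

\begin{proof}
Let $T$ be less than the lifetime, and let $\xi\in\R^n$. Let $x$ solve \eqref{state} with $g=0$, $x(0)=\xi$ and $u=-B^\top p$, where $p:=P_N(T-\cdot)x$. Then \eqref{generic} holds with $M=M'=0$. Write $x=x^0+x^u$, where $x^0$ is the uncontrolled state starting at $\xi$. It\^o's formula for $\langle p,x^u\rangle$ gives
$$
\|u\|_{L^2}^2=-\E\langle\hat G_Nx(T),x^u(T)\rangle-\E\int_0^T\langle\hat Q_Nx,x^u\rangle\,dt .
$$
By hypothesis, replacing $x$ by $x^0$ does not decrease the right side. So $\|u\|_{L^2}\le c_T|\xi|$, where $c_T$ denotes constants that are bounded for bounded $T$. The standard estimates for the forward and the backward equation then give $|P_N(T)\xi|=|p(0)|\le c_T|\xi|$, which excludes blow-up.
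\end{proof}

\subsection{Exact realization of polynomial flows}

Let $V$ be a polynomial vector field on $\R^d$, and let $\cL:=\sum_jV_j\partial_{y_j}$ act entrywise on polynomial matrices. Set
$$
\delta:=\max(1,\deg V),\qquad k:=2d+1,\qquad w:=2k\delta,\qquad m:=dw+\delta,
$$
$$
\phi(y):=(y_1,\dots,y_d,\ y_1^w,\dots,y_d^w,\ 1)^\top\in\R^k .
$$
Let $\cP_r$ be the space of polynomials of degree at most $r$, and $\cP_r^k$ the space of rows with $k$ entries in $\cP_r$. Then $\cL\cP_r\subset\cP_{r+\delta}$. Let $e_1,\dots,e_k$ be the coordinate {\it rows}, and let $J$ be the $k\times k$ matrix with $e_lJ=e_{l+1}$ for $l<k$ and $e_kJ=0$. For polynomial rows $\alpha,\beta$ of length $k$, define
$$
\Delta\alpha:=\cL\alpha-\alpha J,\qquad
\mathcal D(\alpha,\beta):=\big(\Delta\alpha-(\beta\phi)e_1,\ \cL\beta\big),\qquad
H:=\begin{pmatrix}0&I_k\\0&0\end{pmatrix}.
$$
Thus $(\alpha,\beta)H=(0,\alpha)$. The operator $\mathcal D$ acts on matrices row by row.

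As in Carleman linearization, we use monomials in $y$ as coordinates. Differentiation raises their degrees, so a linear system would not close. The quadratic term of the Riccati equation supplies the products $\beta\phi$, which let us divide by $y_j^w$. The noise term, through $H$, supplies the quotients $\beta$ from coordinates of low degree. Together they close the system.

\begin{mylem}\label{lem:embed}
There are a polynomial matrix $\Xi(y)$ with $2k$ columns, whose first $k$ rows form the block $(\phi e_1,0)$, and constant square matrices $A_1,C_1$ such that
\begin{equation}\label{closure}
\mathcal D\Xi=A_1^\top\Xi+C_1^\top\Xi H .
\end{equation}
If $V$ has rational coefficients, then $\Xi,A_1,C_1$ are rational and can be computed from $V$.
\end{mylem}

\begin{proof}
{\it Step 1.} Every $f\in\cP_{m+(2k-1)\delta}$ can be written as $f=\beta\phi$ with $\beta\in\cP^k_{m-\delta}$. It suffices to treat a monomial. If it is divisible by some $y_j^w$, the quotient has degree at most $m+(2k-1)\delta-w=m-\delta$. Otherwise its degree is less than $dw=m-\delta$, and we use the last entry of $\phi$.

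{\it Step 2.} The operator $\cL-\Delta$ is right multiplication by $J$, and $\cL$ commutes with $\Delta$. Hence, for a polynomial $f$ and $0\le l<k$,
$$
fe_{l+1}=(\cL-\Delta)^l(fe_1)=\sum_{j=0}^l\binom lj(-\Delta)^j\big((\cL^{l-j}f)e_1\big).
$$
Let $\alpha\in\cP_m^k$. Applying this identity to the entries of $\Delta^k\alpha\in\cP^k_{m+k\delta}$, we find polynomials $f_0,\dots,f_{k-1}\in\cP_{m+(2k-1)\delta}$ with
\begin{equation}\label{null}
\Delta^k\alpha=\sum_{j=0}^{k-1}\Delta^{k-1-j}(f_je_1).
\end{equation}
Put $\alpha_0:=\alpha$ and $\alpha_{j+1}:=\Delta\alpha_j-f_je_1$. Then $\alpha_k=0$ by \eqref{null}. Use Step 1 to write $f_j=\beta_j\phi$, and put $\beta_k:=0$. The rows $\rho_j(\alpha):=(\alpha_j,\beta_j)$ satisfy $\rho_k(\alpha)=0$ and, for $0\le j<k$,
\begin{equation}\label{chain}
\mathcal D\rho_j(\alpha)=\rho_{j+1}(\alpha)+(0,\ \cL\beta_j-\beta_{j+1}),\qquad\cL\beta_j-\beta_{j+1}\in\cP_m^k .
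\end{equation}

{\it Step 3.} Let the rows of $\Xi$ be $(\phi_le_1,0)$, $1\le l\le k$, followed by all $\rho_j(\alpha)$, where $0\le j<k$ and $\alpha$ runs through the monomial basis of $\cP_m^k$. Let $\mathcal W$ be their linear span. Since $\rho_0(\alpha)H=(0,\alpha)$, the space $\mathcal WH$ contains $\{0\}\times\cP_m^k$. Since $\rho_0(\alpha)=(\alpha,\beta_0)$ with $\beta_0\in\cP_m^k$, it follows that
$$
\mathcal W+\mathcal WH\supset\cP_m^k\times\cP_m^k .
$$
By \eqref{chain}, each $\mathcal D\rho_j(\alpha)$ lies in $\mathcal W+\mathcal WH$. So does $\mathcal D(\phi_le_1,0)=(\Delta(\phi_le_1),0)$, whose degree is at most $w+\delta\le m$. Thus every row of $\mathcal D\Xi$ is a constant linear combination of rows of $\Xi$ and of $\Xi H$, which is \eqref{closure}. For rational $V$, all steps are finite computations over $\mathbb Q$.
\end{proof}

\begin{mythm}\label{thm:exact}
For every polynomial vector field $V$ on $\R^d$ there are dimensions $n,k$, matrices $A,B,\tC$ and a vector $\bar\xi\in\R^n$ with the following property. Let $N\in\{2,3,\dots,\infty\}$ and $y_0\in\R^d$, and let $y$ be the solution of $y'=V(y)$, $y(0)=y_0$, with lifetime $\omega$. Then there are $G>0$ and $\Gamma_0$ such that, with $Q=\Gamma_1=I$ and any $g$:

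(i) If $T<\omega$, there is a unique equilibrium for every initial law. If moreover $\E\xi_i=\bar\xi$, the first $d$ components of $\E u_i^*(t)$ are equal to $y(T-t)$, for $0\le t\le T$.

(ii) If $T\ge\omega$ and $\E\xi_i=\bar\xi$, there is no equilibrium.

In particular $T^*=\omega$. If $V$ and $y_0$ are rational, all these matrices are rational and can be computed from $V,y_0,N$.
\end{mythm}

\begin{proof}
{\it Step 1: the dynamics.} Let $n_1$ be the number of rows of $\Xi$ in Lemma \ref{lem:embed}. Write the state as $(\zeta,a,b)\in\R^{n_1}\times\R^k\times\R^k$, and put
$$
A:=\diag(A_1,J,0),\quad\tC:=\diag(C_1,H),\quad
B:=\begin{pmatrix}B_1\\0\\I_k\end{pmatrix},\quad
B_1:=-\begin{pmatrix}I_k\\0\end{pmatrix},\quad
\Theta:=\begin{pmatrix}0&\Xi\\0&0\end{pmatrix}.
$$
The blocks of $\tC$ and $\Theta$ refer to the splitting $n=n_1+2k$. We have $\Theta^2=0$ and
\begin{equation}\label{output}
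-B^\top\Theta=(0,\ \phi e_1,\ 0).
\end{equation}
The only nonzero block of $\Theta A-\Theta BB^\top\Theta$ is the upper right one. It is obtained from $\Xi$ by replacing each row $\rho=(\alpha,\beta)$ with $(\alpha J+(\beta\phi)e_1,0)=\cL\rho-\mathcal D\rho$. The only nonzero block of $A^\top\Theta+\tC^\top\Theta\tC$ is also the upper right one, and it equals $\mathcal D\Xi$ by \eqref{closure}. Hence
\begin{equation}\label{embedding}
\cR(\Theta)=\cL\Theta .
\end{equation}

{\it Step 2: the costs.} Put $\Theta_0:=\Theta(y_0)$, $\kappa:=1-1/N$, $c:=1+|\Theta_0|^2$, and
\begin{equation}\label{terminal}
\Gamma_0:=I-\frac\kappa c\Theta_0,\qquad U:=I-\frac{\Gamma_0}N=\kappa\Big(I+\frac{\Theta_0}{cN}\Big),\qquad G:=c\,(U^{-1})^\top U^{-1}.
\end{equation}
Since $\Theta_0^2=0$, the matrix $U$ is invertible, $G>0$, and \eqref{weights} gives
$$
\hat G_N=cU^{-1}=\kappa^{-1}(cI-\Theta_0/N),\qquad\bar G_N=\Theta_0,\qquad\hat Q_N=\kappa I,\qquad\bar Q_N=0 .
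$$
By Lemma \ref{lem:global}, $P_N$ is global. By \eqref{embedding}, $\Sigma_N(\tau)=\Theta(y(\tau))$ for $\tau<\omega$. The coordinates of $y$ are entries of $\Theta(y)$, so the lifetime of $\Sigma_N$ is $\omega$. Proposition \ref{pro:critical} gives existence and uniqueness for $T<\omega$.

{\it Step 3: the expected control.} Let $\bar\xi:=(0,e_1,0)^\top$ and $\E\xi_i=\bar\xi$. Consider an equilibrium on any horizon $T$. The drift of $a$ is $Ja$, whatever the control, and $Je_1^\top=0$. Hence $\E\bar a(t)=e_1^\top$ on $[0,T]$. Lemma \ref{lem:decouple} and \eqref{output} give
\begin{equation}\label{meancontrol}
-B^\top\E\bar p(t)=\phi(y(T-t))\qquad\text{for }t\in[0,T]\text{ with }T-t<\omega .
\end{equation}
If $T<\omega$, then by \eqref{feedback} $\E\hat x_i$ solves a homogeneous linear ODE starting at $0$. So $\E u_i^*=-B^\top\E\bar p$, and (i) follows. If $T\ge\omega$, the right side of \eqref{meancontrol} is unbounded as $t\downarrow T-\omega$, whereas the left side is continuous on $[0,T]$. This contradiction proves (ii).
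\end{proof}

\begin{myremark}
The equilibrium is linear in the initial state. This is consistent with Theorem \ref{thm:exact}, because the equations for $\E\bar x$ and $\E\bar p$ contain $\tC^\top\E\bar q$ and do not form a closed linear system. If $\tC$ is a multiple of $I$, the term $\tC^\top X\tC$ can be absorbed into $XA+A^\top X$, and Radon's lemma expresses $\Sigma_N$ through matrix exponentials.
\end{myremark}

\subsection{Critical horizons and undecidability}

Let $(S_\ell)_{\ell\in\mathbb N}$ be a standard enumeration of the computably enumerable (c.e.) subsets of $\mathbb Q$, and put $\omega_\ell:=\sup S_\ell$. An element of $(0,\infty]$ is {\it left-c.e.} if it equals some $\omega_\ell$. This class contains $\infty$, all positive computable reals, and noncomputable numbers such as Chaitin's halting probability. We use two published results.
\begin{itemize}
\item Every c.e. subset of $\mathbb Z^r$ is a coordinate projection of the set of integer zeros of a polynomial with integer coefficients \cite{Mat}.
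\item The lifetime of a polynomial initial value problem with rational data is left-c.e. \cite{GZB}.
\end{itemize}
The next lemma is a converse of the second result, for one fixed vector field.

\begin{mylem}\label{lem:clock}
There are a polynomial vector field $V$ with rational coefficients and a computable map $(\ell,\varepsilon)\mapsto y_0$, from $\mathbb N\times\mathbb Q_{>0}$ to rational vectors, such that $y'=V(y)$, $y(0)=y_0$ has lifetime $\omega_\ell$ whenever $\varepsilon<\omega_\ell$.
\end{mylem}

\begin{proof}
{\it Step 1: an elementary function with supremum $\omega_\ell$.} Let $r(z):=z_1^2/(1+z_2^2)$. Consider the triples $(\ell,\nu_1,\nu_2)\in\mathbb N\times\mathbb Z^2$ such that
$$
\max\big\{r(z):\ |z_1-\nu_1|\le\tfrac12,\ |z_2-\nu_2|\le\tfrac12\big\}<\omega_\ell .
$$
The maximum is a rational number computable from $(\nu_1,\nu_2)$, so these triples form a c.e. set. It is the projection of the integer zeros of a polynomial $F(\ell,\nu)$, $\nu\in\mathbb Z^L$. Fix $\ell$ with $\omega:=\omega_\ell>\varepsilon$. Taking large multiples of a pair $(\nu_1,\nu_2)$ with $\nu_1^2/\nu_2^2<\omega$, we see that
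\begin{equation}\label{supr}
\sup\{r(\nu):\ \nu\in\mathbb Z^L,\ F(\ell,\nu)=0\}=\omega .
\end{equation}

Following \cite{Rich}, we detect integers with sines. Let $z\in\R^L$ and $\theta\in[2,4]$, and let $\nu$ be an integer point nearest to $z$. Since $|\theta-\pi|\le\frac\pi2|\sin\theta|$,
$$
|z_j-\nu_j|\le\tfrac12|\sin\pi z_j|\le|\sin\theta z_j|+|z_j||\sin\theta| .
$$
By the mean value theorem there is an integer $c\ge1$, depending only on $F$, such that
$$
F(\ell,\nu)^2\le\Phi(z,\theta):=2F(\ell,z)^2+c\,(1+\ell^2+|z|^2)^c\Big(\sin^2\theta+\sum_{j=1}^L\sin^2\theta z_j\Big).
$$
Put $\Psi:=r\,(1-\Phi)$. If $\Phi(z,\theta)\ge1$, then $\Psi(z,\theta)\le0$. Otherwise $F(\ell,\nu)=0$, and $\Psi(z,\theta)\le r(z)<\omega$. Also $\Psi(\nu,\pi)=r(\nu)$ at each integer zero of $F(\ell,\cdot)$. With \eqref{supr}, this shows that $\Psi<\omega$ on $\R^L\times[2,4]$ and $\sup\Psi=\omega$.

For $s\ge0$ put
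$$
\varrho(s):=\frac1{\sin^2(s^{L+1})+(1+s)^{-1}},\qquad z_j(s):=\varrho(s)\sin(s^j),\qquad\theta(s):=3+\sin(s^{L+2}).
$$
By Weyl's criterion, $(s,s^2,\dots,s^{L+2})$ is equidistributed modulo $2\pi$. So every point of $\R^L\times[2,4]$ is a limit point of $(z(s),\theta(s))$ as $s\to\infty$. Moreover $\varrho(s)\le1+s$. Therefore $h(s):=\Psi(z(s),\theta(s))$ satisfies
\begin{equation}\label{h}
h<\omega,\qquad\limsup_{s\to\infty}h(s)=\omega,\qquad h'\text{ has at most polynomial growth}.
\end{equation}

{\it Step 2: a clock.} Let $v$ solve
$$
v'=\varepsilon e^{-s}\big(e^{s^2(h-v)}-1\big),\qquad v(0)=\varepsilon .
$$
The function $\tau(s):=v(s)-\varepsilon e^{-s}$ starts at $0$ and has the positive derivative $\mu:=\varepsilon e^{-s+s^2(h-v)}$. In particular $v>0$, so $v'$ is locally bounded and $v$ exists for all $s\ge0$. At a first time with $v=\omega$ we would have $v'<0$, which is impossible. So $v<\omega$, and $\tau(\infty)=v(\infty)\le\omega$.

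Suppose that $v(\infty)<\omega$. By \eqref{h} there are $\eta,c'>0$ and $s_j\to\infty$ such that $h-v\ge\eta$ on $[s_j,s_j+s_j^{-c'}]$. The integral of $\mu$ over this interval is at least $\varepsilon s_j^{-c'}e^{-s_j-1+\eta s_j^2}$, which tends to infinity. This contradicts $\tau(\infty)<\infty$. Thus $\tau$ is a diffeomorphism from $[0,\infty)$ onto $[0,\omega)$.

{\it Step 3: the vector field.} Let $Y(s)$ list the functions
$$
\ell,\quad\varepsilon,\quad s,\quad e^{-s},\quad\frac1{1+s},\quad\varrho,\quad\frac1{1+z_2^2},\quad v,\quad\mu,\quad\frac1\mu,
$$
together with the sines and cosines of $s^j$ ($j\le L+2$), of $\theta z_j$ ($j\le L$) and of $\theta$. The derivative of each is a polynomial in $Y$ with rational coefficients that do not depend on $(\ell,\varepsilon)$. All initial values are rational, except for $\sin3$ and $\cos3$.

To remove these two values, multiply $\theta(s)$ by $1-e^{-s}$ in the definition of $h$, and replace the factor $r$ in $\Psi$ by $r$ minus a penalty for the resulting error. Precisely, put $\tilde\theta:=(1-e^{-s})\theta$ and $\tilde h:=r(z)(1-\tilde\Phi)$, where
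$$
\tilde\Phi:=2\Phi(z,\tilde\theta)+32\,c\,(1+\ell^2+|z|^2)^{c+1}e^{-2s}.
$$
Since $|\theta-\tilde\theta|\le4e^{-s}$, we have $\sin^2\theta x\le2\sin^2\tilde\theta x+32x^2e^{-2s}$ for real $x$. So $\tilde\Phi\ge\Phi(z,\theta)$ and $\tilde h\le h<\omega$. If $s\to\infty$ along a sequence with $(z,\theta)\to(\nu,\pi)$, where $\nu$ is an integer zero of $F(\ell,\cdot)$, then $\tilde\Phi\to0$. Hence $\tilde h$ also satisfies \eqref{h}, which is all that Step 2 used.

Now define $v,\mu,\tau$ from $\tilde h$, and use $\tilde\theta$ in place of $\theta$ in the list $Y$. Since $z(0)=0$ and $\tilde\theta(0)=0$, the vector $Y(0)$ is rational and computable from $(\ell,\varepsilon)$. We have $dY/ds=V_0(Y)$ for a fixed rational polynomial field $V_0$. In the time $\tau$, this becomes $dY/d\tau=\mu^{-1}V_0(Y)=:V(Y)$, and $V$ is polynomial because $\mu^{-1}$ is a coordinate. The solution exists on $[0,\omega)$, and its coordinate $s$ tends to infinity as $\tau\to\omega$.
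\end{proof}

Following \cite{HZ}, we call the direct method {\it asymptotically solvable} on $[0,T]$ if, for fixed data, $(\Sigma_N,P_N)$ exists on $[0,T]$ for all large finite $N$ and is bounded uniformly in these $N$.

\begin{mythm}\label{thm:horizon}
Fix $N\in\{2,3,\dots,\infty\}$.

(i) The critical horizons of games with rational data are exactly the left-c.e. elements of $(0,\infty]$.

(ii) There are a fixed rational state equation \eqref{state}, with a deterministic initial state $\bar\xi$, and an algorithm that assigns rational $(G,\Gamma_0)$ to each Turing machine, such that the following holds with $Q=\Gamma_1=I$. If the machine halts on empty input, there is a unique equilibrium on every horizon. Otherwise there is no equilibrium on any horizon $T\ge1$. In particular, existence of an equilibrium on $[0,1]$ is undecidable.

(iii) For rational data of a fixed, sufficiently large dimension, each of the following is undecidable: existence of $\Sigma_\infty$ on $[0,1]$; asymptotic solvability of the direct method on $[0,1]$; and existence of a square-integrable adapted solution of
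\begin{equation}\label{FBSDE}
\left\{\begin{aligned}
dx&=(Ax-BB^\top p)\,dt+\tC x\,dW_0,&x(0)&=\bar\xi,\\
dp&=-(A^\top p+\tC^\top q)\,dt+q\,dW_0,\quad&p(1)&=\Theta_0x(1).
\end{aligned}\right.
\end{equation}
\end{mythm}

\begin{proof}
(i) By Proposition \ref{pro:critical}, $T^*$ is the lifetime of a rational polynomial initial value problem, so it is left-c.e. The converse follows from Lemma \ref{lem:clock} and Theorem \ref{thm:exact}.

(ii) Given a machine, enumerate the number $1$, and then all natural numbers if the machine halts. An index $\ell$ of this set is computable from the machine. We have $\omega_\ell=\infty$ if it halts and $\omega_\ell=1$ otherwise. Apply Lemma \ref{lem:clock} with $\varepsilon=1/2$, and then Theorem \ref{thm:exact} with $g=0$. The state equation depends only on $V$, which is fixed.

(iii) Take the data of (ii) for $N=\infty$. Then $\Sigma_\infty$ exists on $[0,1]$ exactly when the machine halts. The weights \eqref{weights} converge as $N\to\infty$ and $P_\infty$ is global, so by continuous dependence \cite[Theorem 4]{HZ} this is also equivalent to asymptotic solvability. If the machine halts, the mean of the equilibrium solves \eqref{FBSDE}. If not, Step 3 of the proof of Theorem \ref{thm:exact}, which uses only the system for the mean, shows that \eqref{FBSDE} has no solution.
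\end{proof}

\subsection{Attractors and comparison of the two methods}

The exact embedding need not survive a perturbation of the data. We now give a second construction, which does.

A {\it hyperbolic attractor} of a smooth vector field is a compact, transitive, uniformly hyperbolic, asymptotically stable invariant set without rest points. Examples are linearly stable periodic orbits and the suspended Smale solenoid. A field {\it carries} $\Lambda$ if it has a hyperbolic attractor on which its flow is orbit equivalent to the flow on $\Lambda$. We use two classical facts.
\begin{itemize}
\item[(F1)] {\it Structural stability} \cite{FH}. Every field that is sufficiently $C^1$-close to a given one near a hyperbolic attractor $\Lambda$ carries $\Lambda$. The basin of its attractor contains a fixed neighborhood of $\Lambda$.
\item[(F2)] {\it Fenichel's theorem} \cite{Fen}. Consider a smooth system $y'=f(y,z,\epsilon)$, $\epsilon^jz'=h(y,z,\epsilon)$, with $j\in\{1,2\}$. Suppose that $\psi$ is smooth, $h(y,\psi(y),0)=0$ and $\partial_zh(y,\psi(y),0)$ is Hurwitz for $y$ near a closed ball. For small $\epsilon>0$ there is a locally invariant graph over the ball, which attracts nearby orbits exponentially. The field on it converges in $C^1$, jointly with any smooth parameters, to the {\it reduced field} $f(y,\psi(y),0)$.
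\end{itemize}
If the reduced field carries $\Lambda$ inside the ball, then the full system carries $\Lambda$ for small $\epsilon$. Indeed, (F1) applies on the graph, and the normal directions are uniformly contracted.

\begin{mylem}\label{lem:robust}
Let $\Lambda$ be a hyperbolic attractor of a smooth field $V$ on $\R^d$. There are $n$ and $A,B,\tC,Q_*\in\R^{n\times n}$, with $B$ and $Q_*$ invertible, such that $X\mapsto\cR(X)+Q_*$ carries $\Lambda$.
\end{mylem}

\begin{proof}
The small parameters of each step are fixed before the next step begins.

{\it Step 1: a network of scalar Riccati equations.} Fix a closed ball containing $\Lambda$ in its interior. The functions $\sqrt{1+\langle\theta,y\rangle}$ with small $|\theta|$ span a dense subspace of $C^1$ on the ball. Indeed, the closed span contains their $\theta$-derivatives at $0$, which are nonzero multiples of all monomials. (This is the usual density argument for neural networks \cite{Pinkus}.) By (F1), some field $\sum_jv_j\sqrt{1+\langle\theta_j,y\rangle}$ with $v_j\in\R^d$ carries $\Lambda$. By (F2), so does
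$$
y'=\sum_jv_jz_j,\qquad\epsilon z_j'=1+\langle\theta_j,y\rangle-z_j^2 .
$$
This system has the form
\begin{equation}\label{net1}
w_l'=c_l-s_lw_l^2+\sum_{j\ne l}L_{lj}w_j,\qquad s_l\ge0 .
\end{equation}

{\it Step 2: positive couplings.} Put
$$
Y_*:=\begin{pmatrix}1&-1\\1&1\end{pmatrix},\qquad Y_\sharp:=\frac18\begin{pmatrix}3&1\\-1&-1\end{pmatrix},\qquad E_{11}:=\begin{pmatrix}1&0\\0&0\end{pmatrix}.
$$
The map $Y\mapsto Y_*Y+YY_*$ has eigenvalues $2,2,2\pm2\mathrm i$ and sends $Y_\sharp$ to $E_{11}$. So for small real $v$, the equation $Y^2=Y_*^2+vE_{11}$ has a smooth solution $\psi(v)=Y_*+vY_\sharp+O(v^2)$. As $\eta\downarrow0$,
$$
\frac8{3\eta}\big(\psi_{11}(\eta w)-1\big)\to w,\qquad\frac8\eta\big(\psi_{22}(\eta w)-1\big)\to-w
$$
in $C^1$ on bounded sets. For each $j$, adjoin a $2\times2$ matrix $Y_j$ with
$$
\epsilon Y_j'=Y_*^2-Y_j^2+\eta w_jE_{11}.
$$
In \eqref{net1}, replace $L_{lj}w_j$ by $\frac8{3\eta}L_{lj}((Y_j)_{11}-1)$ if $L_{lj}\ge0$, and by $\frac8\eta|L_{lj}|((Y_j)_{22}-1)$ otherwise. Choose $\eta$ small by (F1), and then $\epsilon$ small by (F2). The resulting system carries $\Lambda$. Listing the $w_l$ and $Y_j$ as square matrices $X_1,X_2,\dots$, it has the form
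\begin{equation}\label{net2}
X_l'=Q_l-s_lX_l^2+\sum_{j\ne l}K_{jl}^\top X_jK_{jl},\qquad s_l\ge0 .
\end{equation}
The only couplings go from $w_j$ to $Y_j$ and from $Y_j$ to $w_l$ with $l\ne j$. So for each pair of indices, $K_{jl}=0$ or $K_{lj}=0$.

{\it Step 3: one noise term.} We use a strong noise to damp the off-diagonal blocks, as in the derivation of rate equations from a strongly dephased quantum master equation. Partition matrices into blocks of the sizes of the $X_l$. Let $C_0:=\diag(lI)_l$. Let $A_0$ have zero diagonal blocks and off-diagonal blocks $a_{jl}:=\frac12|j-l|K_{jl}$. Put
$$
\tC:=\frac{C_0}\epsilon,\qquad A:=-\frac{C_0^2}{2\epsilon^2}+\frac{A_0}\epsilon,\qquad B:=\diag(\sqrt{s_l}\,I)_l,\qquad Q_*:=\diag(Q_l)_l .
$$
Write $X=\diag(X_l)_l+\epsilon Z$, where $Z$ has zero diagonal blocks. Then $X'=\cR(X)+Q_*$ reads
$$
\begin{aligned}
X_l'&=Q_l-s_lX_l^2+\sum_{j\ne l}\big(Z_{lj}a_{jl}+a_{jl}^\top Z_{jl}\big)+O(\epsilon),\\
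\epsilon^2Z_{jl}'&=-\tfrac12(j-l)^2Z_{jl}+X_ja_{jl}+a_{lj}^\top X_l+O(\epsilon),
\end{aligned}
$$
where the remainders are $\epsilon$ times polynomials in $\epsilon$ and the unknowns. At $\epsilon=0$ the second equation has the stable rest point $Z_{jl}=2(j-l)^{-2}(X_ja_{jl}+a_{lj}^\top X_l)$. Since $a_{lj}a_{jl}=0$, at this point
$$
Z_{lj}a_{jl}+a_{jl}^\top Z_{jl}=4(j-l)^{-2}a_{jl}^\top X_ja_{jl}=K_{jl}^\top X_jK_{jl}.
$$
So the reduced system is \eqref{net2}, and (F2) applies. Finally, (F1) allows a small perturbation that makes $B$ and $Q_*$ invertible.
\end{proof}

If all agents start at a deterministic $\xi$, their first action is $u_i^*(0)=-B^\top\Sigma_N(T)\xi$ by \eqref{feedback}. For invertible $B$, the matrix $\Sigma_N(T)$ therefore describes exactly how this action depends on the horizon. Open sets below are taken in the space of data of \eqref{state}--\eqref{cost} with $k=n$.

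\begin{mythm}\label{thm:robust}
For every hyperbolic attractor $\Lambda$ there are $n$, $N_0$ and a nonempty open set of data, with $B$ invertible, on which the following holds for all $N_0\le N\le\infty$.

(i) There is a unique equilibrium for every horizon and every initial law.

(ii) The function $T\mapsto\Sigma_N(T)$ is bounded and has no limit as $T\to\infty$. It approaches a hyperbolic attractor of \eqref{Sigma} that is orbit equivalent to $\Lambda$.

(iii) For Lebesgue-almost all these data, its set of limit points is the whole attractor.
\end{mythm}

\begin{proof}
Take $A,B,\tC,Q_*$ from Lemma \ref{lem:robust} and a point $X_0$ of the attractor. Choose any $Q>0$, and put
\begin{equation}\label{robustdata}
\Gamma_1:=I-Q^{-1}Q_*,\qquad G:=I,\qquad\Gamma_0:=I-X_0 .
\end{equation}
Then $\bar Q_\infty=Q_*$ and $\bar G_\infty=X_0$. For nearby data and large $N$, the field in \eqref{Sigma} is close to $\cR+Q_*$ and $\bar G_N$ is close to $X_0$. By (F1), $\Sigma_N$ is global and approaches a copy of $\Lambda$. It has no limit because that copy has no rest point. The matrices $\hat Q_N,\hat G_N$ are close to $Q,G$, so $P_N$ is global by Lemma \ref{lem:global}. With Proposition \ref{pro:critical}, this proves (i) and (ii).

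By Bowen and Ruelle \cite{BR}, almost every orbit in the basin of a hyperbolic attractor is equidistributed with respect to a measure whose support is the attractor. The polynomial map $\Gamma_0\mapsto\bar G_N$ has an invertible derivative at $\Gamma_0=I$, so it pulls null sets back to null sets. Fubini's theorem gives (iii).
\end{proof}

\begin{mythm}\label{thm:compare}
There is a nonempty open set of data on which Theorem \ref{thm:robust} holds with $\Lambda$ a periodic orbit, $\Sigma_N(T)-\Sigma_\infty(T)=O(1/N)$ for each fixed $T$, and
$$
\liminf_{N\to\infty}\ \limsup_{T\to\infty}\big|\Sigma_N(T)-\Sigma_\infty(T)\big|>0 .
$$
\end{mythm}

\begin{proof}
On $\R\times\mathbb C$, consider $y_1'=\lambda-y_1$, $z'=y_1(1+\mathrm i-|z|^2)z$. For $\lambda$ near $1$ this system has a linearly stable cycle of period $2\pi/\lambda$. Apply the construction of Lemma \ref{lem:robust} at $\lambda=1$, keeping $\lambda$ as an additive constant in the equation for $y_1$. This coordinate is a slow variable in every step, and it becomes the entry $X_{11}$. The period of a hyperbolic cycle and its $\lambda$-derivative depend continuously on the family of fields, in the $C^1$ topology in state and parameter. Each approximation in the construction is small in that topology, so the derivative can be kept nonzero.

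Let $\Pi(\bar Q)$ be the period of the resulting cycle of $\cR+\bar Q$, for $\bar Q$ near $Q_*$. We have shown that $\partial\Pi/\partial\bar Q_{11}\ne0$ at $Q_*$. Hence $d\Pi(Q_*)$ does not vanish on the symmetric matrices. For the data \eqref{robustdata},
$$
\bar Q_N=Q_*+\frac1N\big(Q_*^\top Q^{-1}Q_*-Q_*\big).
$$
As $Q$ varies, $Q_*^\top Q^{-1}Q_*$ runs through all positive definite matrices. We may thus choose $Q$ so that the period $\Pi_N:=\Pi(\bar Q_N)$ has a nonzero derivative with respect to $1/N$ at $0$. This is an open condition on the data, and it gives $0<|\Pi_N-\Pi_\infty|\to0$ for large $N$.

Let $\gamma_N$ be the cycle of \eqref{Sigma}. A linearly stable cycle has asymptotic phase, so $\Sigma_N(T)-\gamma_N(T+\sigma_N)\to0$ for some $\sigma_N$. Take $T_j:=j\Pi_\infty$. Then $\Sigma_\infty(T_j)$ converges to one point, while the phase of $\gamma_N(T_j+\sigma_N)$ moves by the small nonzero step $\Pi_\infty-\Pi_N$. So $\Sigma_N(T_j)$ comes within $O(1/N)$ of each point of $\gamma_\infty$ for infinitely many $j$. The iterated limit is therefore at least half the diameter of $\gamma_\infty$. The estimate for fixed $T$ follows from the smooth dependence of \eqref{Sigma} on $1/N$.
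\end{proof}

\section{An application to a trading problem}

The dimension in Theorem \ref{thm:exact} is large, but particular ODEs need much less. Suppose that trader $i$ holds a position $b_i$ in an asset with price $W_0$, trades at the scalar rate $u_i$, and accumulates the gain $a_i$. Trading also moves a vector of auxiliary factors $\zeta_i\in\R^r$. Let $e_1$ now be the first coordinate row of length $r$. Given $M\in\R^{r\times r}$ and a column $h\in\R^r$ with $h_1=0$, put $C_1^\top:=he_1M-Mhe_1$ and
\begin{equation}\label{trading}
d\zeta_i=(M^\top\zeta_i-e_1^\top u_i)\,dt+C_1\zeta_i\,dW_0,\qquad da_i=b_i\,dW_0,\qquad db_i=u_i\,dt,
\end{equation}
with $a_i(0)=1$. Consider the ODE
\begin{equation}\label{lure}
y'=My+hy_1^2 .
\end{equation}
Take $k=1$, $J=0$, $\phi=y_1$ and the $r\times2$ matrix $\Xi:=(y,\ hy_1)$. Since $y_1'=e_1My$,
$$
\mathcal D\Xi=(y'-hy_1^2,\ hy_1')=(My,\ he_1My)=M\Xi+C_1^\top\Xi H .
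$$
This is \eqref{closure} with $A_1=M^\top$, so the proof of Theorem \ref{thm:exact} applies with $n=r+2$. Take the running cost $|x_i-\bar x|^2+u_i^2$ and the terminal weights \eqref{terminal}. On horizons shorter than the lifetime of \eqref{lure}, the equilibrium is unique and $\E u_i^*(t)=y_1(T-t)$. If $y_1$ is unbounded at a finite lifetime, there is no equilibrium on the other horizons.

For a first example, take
$$
r=2,\qquad M=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad h=\begin{pmatrix}0\\6\end{pmatrix},\qquad y(0)=\begin{pmatrix}1\\2\end{pmatrix},
$$
so that $C_1=\diag(-6,6)$. Then $y_1''=6y_1^2$ and $y_1(\tau)=(1-\tau)^{-2}$. This four-dimensional game has an equilibrium if and only if $T<1$, and its expected trading rate is $(1-T+t)^{-2}$.

For a second example, take $r=4$ and
$$
y_1'=y_2,\qquad y_2'=6y_1^2+y_3,\qquad y_3'=y_4,\qquad y_4'=0,\qquad y(0)=(0,0,0,1)^\top .
$$
In this six-dimensional game the expected trading rate, as a function of the remaining time, solves the first Painlev\'e equation $y_1''=6y_1^2+\tau$. By Nishioka \cite{Nish} and Umemura \cite{Ume}, no solution of this equation can be obtained from rational functions by finitely many algebraic operations and solutions of linear ODEs. Hence no formula of Radon type exists for the Riccati equation of this game.

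\section{Conclusion}

One multiplicative common noise is enough for LQ mean field games with constant coefficients to reproduce every polynomial flow exactly and every hyperbolic attractor robustly. The solvability hypothesis shared by the direct and fixed-point methods therefore has no algorithmic test in large dimension, and any such test must be restricted to a subclass, as the criteria of \cite{SS} are. Two questions remain open: (i) the smallest dimension in which existence of an equilibrium is undecidable; (ii) whether one choice of terminal weights can give an exact realization for all $N$ at once.

\end{document}
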